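# Entropic Optimal Transport with General Costs via Finite-Energy Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion-based solvers for entropic optimal transport (EOT) represent a plan as the endpoint law of a finite-energy Markov diffusion. We ask how much energy this takes when the cost is not quadratic. In dimension $D\ge2$, the answer is governed by the $1/D$-th moment of the component index when the plan is written as a mixture of product measures. For plans on a grid, the least energy equals the least such moment up to logarithms of the resolution. Our bounds give a threshold at Lipschitz regularity. On a cube, every cost with a Hölder gradient, and every power of the Euclidean distance, is realized *exactly* by a finite-energy diffusion prior. For each $s<1$, there is an $s$-Hölder cost whose plan no finite-energy diffusion generates, and the worst-case energy for accuracy $\eta$ has the sharp exponent $1/s-1$ in $1/\eta$.

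## 1 Introduction

The ENOT solver of Gushchin et al. [1] computes the EOT plan for the quadratic cost by optimizing over diffusions of finite energy. Its authors observe [1, Appendix I] that replacing the Wiener prior by a diffusion $Q_v$ with drift $v$ changes the cost to the negative log transition density of $Q_v$. This turns priors into costs. A user, however, starts from a cost, and needs to know whether a suitable prior exists and how large its drift must be.

The difficulty is memory. The drift sees only the current position, so whatever the endpoint must know about the starting point has to be stored there and protected from the noise.

**Contributions.** We prove lower and upper bounds on the least energy that generates a given plan. They match up to logarithms for every plan on a grid (§4.1). We deduce that the critical Hölder exponent of the cost is $1$ in every dimension $D\ge2$, and we find the rate at which the energy diverges below it (§4.2). Examples show that the Markov constraint can make the energy exponentially larger (§5).

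## 2 Background

Throughout, $D\ge2$, $\epsilon>0$ and $\mathcal X=[0,1]^D$. The marginals $\mathbb P_0,\mathbb P_1$ are supported on $\mathcal X$, where their densities $p_0,p_1$ are bounded above and away from zero. Constants $C$ may depend on $D$, $\epsilon$ and these bounds. A *cube of depth $m$* is a dyadic cube of side $2^{-m}$.

### 2.1 Entropic Optimal Transport

For a continuous cost $c$ on $\mathcal X^2$, the EOT plan $\pi_c$ minimizes $\int c\,d\pi+\epsilon\,\mathrm{KL}(\pi\|\mathbb P_0\otimes\mathbb P_1)$ over the set of couplings $\Pi(\mathbb P_0,\mathbb P_1)$. It is the unique coupling of the form
$$d\pi_c=A(x)B(y)e^{-c(x,y)/\epsilon}\,d\mathbb P_0\,d\mathbb P_1. \tag{1}$$
The functions $\log A,\log B$ are bounded and inherit the modulus of continuity of $c/\epsilon$ [3]. For $1<s\le2$, we call a function $s$-Hölder if its gradient is $(s-1)$-Hölder.

### 2.2 Diffusions and Schrödinger Bridges

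**Finite-energy diffusions.** As in [1], let $\mathcal D(\mathbb P_0)$ be the set of laws of Markov diffusions
$$T_f:\quad dX_t=f(X_t,t)\,dt+\sqrt\epsilon\,dW_t,\qquad X_0\sim\mathbb P_0,\quad t\in[0,1],$$
with finite *energy*
$$\mathrm{KL}(T_f\|W^\epsilon)=\frac1{2\epsilon}\,\mathbb E\int_0^1|f(X_t,t)|^2dt.$$
Here $W^\epsilon$ is the law with $f=0$. We write $\pi^T$ for the law of $(X_0,X_1)$ under $T$.

**Priors.** The Schrödinger bridge (SB) with prior $Q$ minimizes $\mathrm{KL}(T\|Q)$ subject to $\pi^T\in\Pi(\mathbb P_0,\mathbb P_1)$. It has the same bridges as $Q$, and its endpoint law minimizes $\mathrm{KL}(\cdot\|\pi^Q)$ [2].

**Energy of a plan.** For $\pi\in\Pi(\mathbb P_0,\mathbb P_1)$ define
$$\mathcal E(\pi)=\inf\{\mathrm{KL}(T_f\|W^\epsilon):\ T_f\in\mathcal D(\mathbb P_0),\ \pi^{T_f}=\pi\}\in[0,\infty].$$
Let $\mathcal E_\eta(\pi)$ be the infimum of $\mathcal E(\pi')$ over couplings with $\|\pi'-\pi\|_{\rm TV}\le\eta$.

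## 3 Related Work

### 3.1 Endpoint Laws of Diffusions

The chain rule gives $\mathcal E(\pi)\ge\mathrm{KL}(\pi\|\pi^{W^\epsilon})$. The right side is the energy of the mixture of Brownian bridges over $\pi$. Under mild assumptions, this mixture is Markov only when $\pi$ is the quadratic EOT plan [4]. De Bortoli et al. [5] show that bridge matching preserves only that plan, and they recover other plans by letting the drift depend on $X_0$. We keep the Markov constraint and compute its price.

Linear priors give quadratic costs [6]. In one dimension, transition densities are totally positive [7], so the assumption $D\ge2$ matters. For finite-state chains, the analogous embedding problem has determinant obstructions [8]. Rowan [9] obtains exact loss of memory on the torus by accelerating a mixing flow without bound. Without noise, the closest question is Shnirelman's, on the action needed to realize a volume-preserving map [10].

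### 3.2 Mixtures of Product Measures

Such mixtures underlie common information [11, 12]. Li and El Gamal [13] construct them by dyadic decomposition and bound their entropy for log-concave laws. The quantity relevant here is instead a guessing moment in the sense of Arıkan [14]. We know of no earlier link between these quantities and the energy of a diffusion.

## 4 Main Results

In §4.1 we bound the energy of a general plan, and in §4.2 we apply the bounds to EOT. All proofs are in Appendix B.

### 4.1 Energy via Mixtures of Products

A *mixture representation* of $\pi$ is an identity $\pi=\sum_{i\ge1}w_i\,\mu_i\otimes\nu_i$ with probability measures $\mu_i,\nu_i$ and weights $w_i\ge0$.

**Theorem 4.1 (Lower bound).** *If $T_f\in\mathcal D(\mathbb P_0)$ has energy $E$ and $\pi^{T_f}\in\Pi(\mathbb P_0,\mathbb P_1)$, then $\pi^{T_f}$ has a mixture representation with*
$$\sum_{i>N}w_i\le C(1+E)\Big(\frac{\log N}{N}\Big)^{1/D}\qquad\text{for all }N\ge2.$$

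**Theorem 4.2 (Upper bound).** *Let $\pi\in\Pi(\mathbb P_0,\mathbb P_1)$ have a bounded density $p$ with respect to $\mathbb P_0\otimes\mathbb P_1$, of the form*
$$p=\sum_{i\ge1}a_i\otimes b_i,\qquad a_i=\sum_{m\ge1}a_{i,m},\qquad b_i=\sum_{m\ge1}b_{i,m},$$
*where $a_{i,m},b_{i,m}\ge0$ are constant on cubes of depth $m$. Let $(I,M,M')$ take the value $(i,m,m')$ with probability $\int a_{i,m}\,d\mathbb P_0\int b_{i,m'}\,d\mathbb P_1$. Then*
$$\mathcal E(\pi)\le C\,\mathbb E\big[I^{1/D}(\log I+M+M')^{11}\big]+\log\|p\|_\infty .$$

Thus the number of components is expensive, while their spatial resolution enters only through its logarithm. Define
$$\mathcal G(\pi)=\inf\Big\{\sum_i i^{1/D}w_i:\ \pi=\sum_iw_i\,\mu_i\otimes\nu_i\Big\}.$$

**Corollary 4.3 (Energy of a grid plan).** *If $d\pi/d(\mathbb P_0\otimes\mathbb P_1)$ is constant on products of cubes of depth $m\ge1$, then*
$$C^{-1}m^{-2}\,\mathcal G(\pi)\le1+\mathcal E(\pi)\le Cm^{11}\,\mathcal G(\pi).$$

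**Idea of the construction.** Each component receives its own system of moving boxes. A particle first diffuses almost freely. It then enters a box, which carries it to a cube reserved for that component. The second half of the path does the same in reverse. Waiting in the cube erases the past only approximately, but the error can be cancelled by further nonnegative products of much smaller weight. These receive boxes of their own, and iterating makes the plan exact.

### 4.2 The Regularity Threshold for Costs

**Theorem 4.4 (Lipschitz threshold).**

**(a)** *Let $c$ be $s$-Hölder with $s>1$, or let $c=|x-y|^q$ with $q>0$. Then $\mathcal E(\pi_c)<\infty$. Moreover, there is a single finite-energy diffusion $Q_v$ such that, for all $\mathbb P_0,\mathbb P_1$, the SB with prior $Q_v$ belongs to $\mathcal D(\mathbb P_0)$ and has endpoint law $\pi_c$.*

**(b)** *Let $c$ be $s$-Hölder with $0<s\le1$. Then, with $C_c$ depending also on $c$,*
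$$\mathcal E_\eta(\pi_c)\le C_c\,\eta^{-(1/s-1)}\log^{12}(1/\eta),\qquad0<\eta\le\tfrac12 .$$

**(c)** *Let $0<s<1$ and let the marginals be uniform. There is an $s$-Hölder cost with*
$$\mathcal E(\pi_c)=\infty\qquad\text{and}\qquad\limsup_{\eta\to0}\frac{\log\mathcal E_\eta(\pi_c)}{\log(1/\eta)}=\frac1s-1 .$$

**Relation to prior works.** Part (a) shows that the change of prior proposed in [1] reaches every smooth cost. Part (c) shows that no solver whose output lies in $\mathcal D(\mathbb P_0)$ reaches every Hölder cost, whatever its prior or objective.

## 5 Illustrations

Take uniform marginals.

**Forgetting everything.** Theorem 4.4(a) with $c=0$ gives a finite-energy Markov diffusion whose endpoints are exactly independent.

**Remembering one bit.** Colour half of the cubes of depth $m$ black and half white, in any pattern. Let $X_1$ be uniform on the colour class of $X_0$. Then $\mathcal G\le2$, so the energy is polynomial in $m$.

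**Remembering a cube.** Let $X_1$ be uniform on the cube of depth $m$ containing $X_0$. Each product component must sit on a single cube, so $w_i\le2^{-mD}$ and $\mathcal G\asymp2^m$. The energy is therefore $2^m$ up to powers of $m$. A drift that may depend on $X_0$ needs only $\mathrm{KL}(\pi\|\pi^{W^\epsilon})=O(m)$.

## 6 Discussion

**Potential impact.** The lower bound does not depend on the parametrization or training of the drift. It identifies plans for which passing $X_0$ to the drift, as in [5], saves a large amount of energy.

**Limitations.** We do not decide whether every Lipschitz cost has $\mathcal E(\pi_c)<\infty$. The logarithmic factors are not optimized, and we do not track the dependence on $D$ and $\epsilon$. The drifts we construct are unbounded and are not meant for numerical use.

## References

[1] N. Gushchin, A. Kolesov, A. Korotin, D. Vetrov, E. Burnaev. Entropic neural optimal transport via diffusion processes. NeurIPS 2023; arXiv:2211.01156.

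[2] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 2014.

[3] M. Nutz. *Introduction to entropic optimal transport.* Lecture notes, 2022.

[4] B. Jamison. Reciprocal processes. *Z. Wahrsch. Verw. Gebiete* 30, 1974.

[5] V. De Bortoli, G.-H. Liu, T. Chen, E. Theodorou, W. Nie. Augmented bridge matching. arXiv:2311.06978.

[6] Y. Chen, T. Georgiou, M. Pavon. Optimal transport over a linear dynamical system. *IEEE Trans. Automat. Control* 62, 2017.

[7] S. Karlin, J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9, 1959.

[8] G. S. Goodman. An intrinsic time for non-stationary finite Markov chains. *Z. Wahrsch. Verw. Gebiete* 16, 1970.

[9] K. Rowan. Accelerated relaxation enhancing flows cause total dissipation. *Nonlinearity* 37, 2024.

[10] A. Shnirelman. On the geometry of the group of diffeomorphisms and the dynamics of an ideal incompressible fluid. *Mat. Sb.* 128, 1985.

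[11] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21, 1975.

[12] G. Kumar, C. T. Li, A. El Gamal. Exact common information. ISIT 2014.

[13] C. T. Li, A. El Gamal. Distributed simulation of continuous random variables. arXiv:1601.05875.

[14] E. Arıkan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory* 42, 1996.

[15] H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, 1986.

[16] C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.

[17] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 1978.

## A Extended Background: Path Laws of Finite Entropy

Suppose $T$ starts from $\mathbb P_0$ and $\mathrm{KL}(T\|W^\epsilon)<\infty$. Then $dX_t=v_t\,dt+\sqrt\epsilon\,dW_t$ under $T$, for an adapted $v$ with $\frac1{2\epsilon}\mathbb E\int|v_t|^2dt=\mathrm{KL}(T\|W^\epsilon)$ [15, 16]. The drift is the $L^2(dt\otimes T)$ limit of $h^{-1}\mathbb E[X_{t+h}-X_t\mid\mathcal F_t]$ as $h\to0$. If $T$ is Markov, these are functions of $(X_t,t)$, so $T\in\mathcal D(\mathbb P_0)$.

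We also need a form of Föllmer's Fisher information bound [15].

**Lemma A.1.** *In the setting of Theorem 4.1, there is a time $t$ with $\mathbb E|X_t|^2\le C(1+E)$ at which the density $p^{xy}$ of $X_t$ given $(X_0,X_1)=(x,y)$ satisfies*
$$\iint(1+|z|)\,|\nabla p^{xy}(z)|\,dz\,d\pi^{T_f}(x,y)\le C(1+E). \tag{2}$$

*Proof.* The moment bound follows from the SDE. Let $H=H(x,y)$ be the entropy of the conditioned law relative to the Brownian bridge, so $\int H\,d\pi^{T_f}\le E$. On $[0,\frac23]$, that bridge has density at most $C$ relative to Brownian motion from $x$. Hence the conditioned law has an adapted drift $v$ on this interval, with $\mathbb E\int|v|^2dt\le C(1+H)$.

Convolve its marginals $p_t$ and their Fokker–Planck equation with a narrow Gaussian. The differential entropy $h$ and the Fisher information $\mathcal I=\int|\nabla p|^2/p$ then satisfy, by the inequalities of Young and Jensen,
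$$\tfrac{d}{dt}h(p_t)\ge\tfrac\epsilon4\,\mathcal I(p_t)-\epsilon^{-1}\mathbb E|v_t|^2 .$$
The second moment gives $h(p_{2/3})\le C(1+H)$, and data processing gives $-h(p_{1/3})\le H+C$. Removing the convolution by lower semicontinuity yields $\int_{1/3}^{2/3}\mathcal I(p_t)\,dt\le C(1+H)$. Integrate over $(x,y)$, choose a time at which the integrand is at most its average, and apply Cauchy–Schwarz. ∎

## B Proofs

We prove the lower bound in §B.1. The upper bound is prepared in §B.2 and §B.3 and proved in §B.4. The remaining results follow in §B.5.

### B.1 The Lower Bound

For $F\ge0$ on a probability space with expectation $\mathsf E$, put
$$\mathsf MF=\big(\mathsf EF-\mathsf E|F-\mathsf EF|\big)_+ .$$

**Lemma B.1.** *On a space of $n$ points, the function $(F,G)\mapsto\mathsf E(FG)-\mathsf MF\,\mathsf MG$ on $\mathbb R_+^n\times\mathbb R_+^n$ is a sum of at most $R(n)$ products $\lambda(F)\lambda'(G)$ of nonnegative Borel functions.*

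*Proof.* First we show that it is nonnegative. By homogeneity, assume $\mathsf EF=\mathsf EG=1$. Put $\alpha=\mathsf E(1-F)_+$ and $\beta=\mathsf E(1-G)_+$. Then
$$\mathsf E(FG)\ge\mathsf E[(F\wedge1)(G\wedge1)]\ge(1-\alpha-\beta)_+\ge(1-2\alpha)_+(1-2\beta)_+=\mathsf MF\,\mathsf MG .$$
At most $n+2^n$ hyperplanes cut $\mathbb R_+^n$ into polyhedral cones on which $\mathsf M$ is linear. The number of their extreme rays $F^r$ is bounded in terms of $n$. Write $F=\sum_r\lambda_r(F)F^r$ with Borel $\lambda_r\ge0$, using only the rays of one cone containing $F$. Then
$$\mathsf E(FG)-\mathsf MF\,\mathsf MG=\sum_r\lambda_r(F)\big[\mathsf E(F^rG)-\mathsf MF^r\,\mathsf MG\big].\qquad∎$$

*Proof of Theorem 4.1.* **Part 1: a multiscale approximation.** Take $t$ from Lemma A.1. Let $\rho$ be the density of $X_t$, and let $p^x$ and $p^y$ be its densities given $X_0=x$ and given $X_1=y$. Put $a(x,z)=p^x(z)/\rho(z)$ and $b(y,z)=p^y(z)/\rho(z)$. By the Markov property, $\pi^{T_f}$ has the density
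$$p(x,y)=\int a(x,z)b(y,z)\rho(z)\,dz$$
with respect to $\mathbb P_0\otimes\mathbb P_1$.

Cut $[-1,1]^D$ into unit cubes. For $\ell\ge1$, cut $[-2^\ell,2^\ell]^D\setminus[-2^{\ell-1},2^{\ell-1}]^D$ into cubes of side $2^{\ell-1}$. This is generation $0$. Each later generation divides every cube into $4^D$ equal ones, so the cube of generation $g$ containing $z$ has side at most $4^{-g}(1+|z|)$. Let $\mathsf E_g$ and $\mathsf M_g$ act in $z$ on each cube of generation $g$, using $\rho$ conditioned on that cube.

On a cube $Q$, with bars denoting Lebesgue averages,
$$\int_Q|a-\mathsf E_ga|\,\rho\le\int_Q|p^x-\bar p^x|+\mathsf E_ga\int_Q|\rho-\bar\rho| .$$
After integration in $x$, the second term is at most the first, because $\rho=\int p^x\,d\mathbb P_0$. The density $p^x$ is an average of the $p^{xy}$. So the $L^1$ Poincaré inequality and (2) give, in the norm of $L^1(\mathbb P_0\otimes\rho)$,
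$$\|a-\mathsf E_ga\|\le V4^{-g},\qquad V=C(1+E).$$

**Part 2: making it monotone.** The map $\mathsf M_g$ is $3$-Lipschitz in this norm, and
$$\|a-\mathsf M_gF\|\le2V4^{-g}+3\|a-F\|.$$
Since $3<4$, the functions $\mathsf M_g\cdots\mathsf M_{n-1}\mathsf E_na$ converge as $n\to\infty$. Their limits $a_g$ satisfy
$$a_g=\mathsf M_ga_{g+1},\qquad0\le a_g\le\mathsf E_ga,\qquad\|a-a_g\|\le8V4^{-g}.$$
Define $b_g$ likewise, and let $p^{(g)}=\int a_gb_g\,\rho\,dz$. Since $\int a_g\,d\mathbb P_0\le1$ and $\int b\,d\mathbb P_1=1$, we have $\|p-p^{(g)}\|_{L^1}\le16V4^{-g}$.

The function $p^{(0)}$ is a sum of one product per cube of generation $0$. By Lemma B.1, $p^{(g+1)}-p^{(g)}$ is a sum of at most $R(4^D)$ nonnegative products per cube of generation $g$. Together these products form a mixture representation.

**Part 3: counting.** For $g\ge1$, consider the products that occur in $p^{(g)}$ and come from cubes inside $[-2^g,2^g]^D$. These families increase with $g$ and have at most $Cg4^{gD}$ members. The other products have total mass at most
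$$16V4^{-g}+\Pr(|X_t|>2^g)\le C(1+E)4^{-g}.$$
Enumerating the families in order proves the theorem. ∎

### B.2 Routes

In §B.2–B.4 we rescale time, so that the reference process is standard Brownian motion on $[0,\epsilon]$. Fix a small $\gamma=\gamma(\epsilon)>0$ and set
$$\gamma_m=\gamma(m+1)^{-5},\qquad r_m=\gamma_m2^{-m},$$
$$\Gamma_m=2^{-m}\mathbb Z+[0,r_m],\qquad\Gamma_m^+=2^{-m}\mathbb Z+[-r_m,2r_m].$$
For each integer $z$, let $\Psi_m$ map $[z2^{-m},(z+1)2^{-m})$ increasingly and affinely onto $[z2^{-m}+2r_m,(z+1)2^{-m}-r_m)$.

**Schedule and walls.** Episode $m\ge1$ occupies $(t_m,t_{m-1}]$, where $t_m\downarrow0$. It consists of the steps $j=3m,3m-1,\dots,m$, followed by a *quiet step*. Each step is a time interval open on the left and closed on the right, and has a *wall* $G\subset\mathbb R$.

- Step $j$ lasts $\gamma_m^24^{-j}$. Its wall is $\Gamma_m^+\cup\Psi_m\big(2^{-j}(\mathbb Z+[0,2\gamma_m])\big)$, together with $\Gamma_{m-1}^+$ if $j=m$.
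- The quiet step lasts $r_{m-1}^2$. Its wall is $\Gamma_{m-1}$.

For small $\gamma$ we have $t_0\le\epsilon/4$. The *bulk* at time $t\le t_0$ is $B_t=((0,1)\setminus G)^D$, where $G$ is the current wall.

**Slots.** For each *level* $k\ge1$, cut $(\frac1{k+1},\frac1k)$ into $2^k$ equal open intervals $U_k(0)<\dots<U_k(2^k-1)$. For an integer $n=2^kz+r$ with $0\le r<2^k$, put
$$J_k^{m,j}(n)=2^{-j}\big(z+\gamma_mU_k(r)\big).$$
For fixed $(m,j)$, these intervals are pairwise disjoint, and for fixed $k$ they increase with $n$. For $n\in\mathbb Z^D$, the same symbol denotes the product cube. We apply $\Psi_m$ coordinatewise.

A *label* $\iota$ is a level $k$ with an address $\sigma\in\{0,\dots,4^k-1\}^D$. It owns the indices $n=4^kq+\sigma$. Note that
$$J_k^{m,j}(4^kq+\sigma)\subset2^{k-j}\big(q+[0,1)^D\big). \tag{3}$$

**Routes.** A route is a moving box. For each $m\ge k$ and each $q\in\{0,\dots,2^{3m-k}-1\}^D$, a route of $\iota$ is born just after $t_m$ at the cube $\Psi_m(J_k^{m,3m}(4^kq+\sigma))$. Every move replaces the route's index $n=4^kq+\sigma$ by $n'=4^k\lfloor q/2\rfloor+\sigma$. During episode $m$:

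- In step $j>m$, routes born in this episode move from $\Psi_m(J_k^{m,j}(n))$ to $\Psi_m(J_k^{m,j-1}(n'))$. Older routes rest at $J_k^{m,m}(n)$.
- In step $m$, all routes move to $J_k^{m-1,m-1}(n')$. They rest there during the quiet step.

By time $t_0$ every $q$ has become $0$. So all routes of $\iota$ end at the *terminal cube* $C_\iota=J_k^{0,0}(\sigma)$.

Moves go one axis at a time, as in routing on a mesh. The *type* $e\in\{1,\dots,2^{D+1}\}$ of a moving route records the parity vector of $q$ and whether the route was born in this episode. Let $J[e]$ be the $e$-th of $2^{D+1}$ equal open pieces of an interval $J$. A move from $\prod J_d$ to $\prod J'_d$ has $D+2$ phases of equal duration, each affine in time:

1. Shrink to $\prod J_d[e]$.
2. For $d=1,\dots,D$ in turn, carry $J_d[e]$ to $J'_d[e]$.
3. Expand to $\prod J'_d$.

Let $\Omega_{\iota,t}$ be the union of the routes of $\iota$ at time $t$. The *core* of a box is the concentric box with half the side lengths. The *entrances* of $\iota$ at $t_m$ are the cores of the cubes where its routes are born. Let $H_{\iota,m}$ be the transition operator from $t_m$ to $t_0$ of Brownian motion killed outside $\Omega_{\iota,t}$.

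**Lemma B.2.** *(i) For each $t\in(0,t_0]$, the sets $B_t$ and $\Omega_{\iota,t}$, over all labels $\iota$, are pairwise disjoint.*

*(ii) On the entrances of a label of level $k\le m$, we have $H_{\iota,m}\mathbf 1_{\mathrm{core}(C_\iota)}\ge\exp(-C4^km^{11})$.*

*Proof.* (i) Since $D\ge2$, a moving box always has a side contained in one of its source or target intervals. That side lies in the wall, so the box misses the bulk. For $j>m$ it also lies in the range of $\Psi_m$, so the box misses the resting routes, whose sides lie in $\Gamma_m$. Resting routes lie in the wall, and those of different labels occupy different slots.

Now take two moving routes with different labels. Their source cubes are disjoint, and so are their target cubes. This settles the first and last phases. In the other phases, if the levels or types differ, any coordinate that is not moving separates the boxes.

Suppose the levels and types agree. Then the indices differ in some coordinate $d$. For a fixed parity, $n_d\mapsto n'_d$ is strictly increasing. So the $d$-th sides are in the same order before and after the move, and affine interpolation keeps them disjoint.

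(ii) Follow one route, counting each maximal period of rest as one phase. There are at most $Cm$ phases. In a phase of duration $\Delta$, start anywhere in the core and follow the segment to the centre of the final box. This segment stays in the cores.

Let $\ell$ be its length and $\rho$ the smallest side of the box during the phase. A path within $\rho/5$ of the segment in each coordinate stays in the box and ends in the core. By the Cameron–Martin and small-ball estimates, this has probability at least
$$C^{-1}\exp(-C\ell^2/\Delta-C\Delta/\rho^2).$$
In step $j$ of episode $m'\le m$,
$$\Delta\asymp\gamma_{m'}^24^{-j},\qquad\rho\ge C^{-1}\gamma_{m'}2^{-j-k}k^{-2},\qquad\ell\le C2^{k-j}.$$
The last bound follows from (3), because $\Psi_{m'}$ either contracts a dyadic cube or maps it into itself. A period of rest at $J_k^{m',m'}$ obeys the same bounds with $j=m'$. Each phase therefore contributes at most $C4^km^{10}$ to the exponent. ∎

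### B.3 The Bulk

Let $S_m$ and $R_m$ be the transition operators of Brownian motion killed outside the bulk, over $(0,t_m]$ and $(t_{m+1},t_m]$ respectively. Then $S_m=S_{m+1}R_m$. Put
$$u=S_0\mathbf 1,\qquad V_m=((0,1)\setminus\Gamma_m^+)^D.$$
Functions in the range of $R_m$ vanish off $V_{m+1}$.

We use the following consequence of the reflection principle twice.

$(*)$ A Brownian bridge of duration $d^2$, whose endpoints lie in an interval at distance at least $d$ from its boundary, stays in the interval with probability at least $1-2e^{-2}$.

**Lemma B.3 (The walls cost finite entropy).** $\int_{\mathcal X}\log(1/u)\,dx<\infty$.

*Proof.* The bulk is a product, so it suffices to treat one coordinate. Constants in this proof are absolute. For a step of duration $d^2$ with wall $G$, call a point *safe* if its distance to $G$ is at least $d$.

The components of $\mathbb R\setminus G$ have length at least $d/(C\gamma)$. Points that are unsafe for the next step lie within $Cd$ of $G$, with one exception. After a quiet step, the new fine wall adds unsafe intervals of length at most $d$, separated by gaps at least $1/(C\gamma)$ times as long.

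Hence, for small $\gamma$, the component of a safe point contains a set of measure $d$, within distance $Cd$ of that point, which is safe for both steps. By $(*)$, Brownian motion from a safe point survives the step and is safe for the next one with probability at least $C^{-1}$.

Now start from the uniform law, which is invariant modulo $1$. The walls are $1$-periodic, and an interval of length $w$ is hit during time $d^2$ with probability at most $w+Cd$. So in each of the $2l+2$ steps of episode $l$, the probability of starting unsafe or hitting the wall is at most $C\gamma_l$. These probabilities sum to at most $Cm^{-4}$ over $l\ge m$.

Thus, outside a set of starting points of measure $Cm^{-4}$, the particle survives until $t_m$ and is then safe with probability at least $\frac12$. At most $Cm^2$ steps remain. Therefore $|\{\log(1/u)>Cm^2\}|\le Cm^{-4}$, and this tail is integrable. ∎

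Call $\mathbf g=(g_m)_{m\ge1}$ *admissible* if each $g_m$ is bounded, nonnegative and zero off $V_m$. Define
$$S\mathbf g=\sum_mS_mg_m,\qquad|\mathbf g|=\int\frac{S\mathbf g}{u}\,d\mathbb P_0,\qquad\|\mathbf g\|_k=\sum_m\max(m,k)^{11}\int\frac{S_mg_m}{u}\,d\mathbb P_0 .$$
For sequences named $\mathbf h$, we use $\mathbb P_1$ in place of $\mathbb P_0$. The next lemma iterates a minorization, in the spirit of [17].

**Lemma B.4 (Exact sampling through entrances).** *Let $\iota$ have level $k$, and let $\mathbf g$ be admissible with $\|\mathbf g\|_k<\infty$. There is an admissible $\mathbf g'$ such that $g'_m=0$ for $m<k$, each $g'_m$ is supported on the entrances of $\iota$ at $t_m$, and*
$$S\mathbf g'=S\mathbf g\ \text{ a.e.},\qquad\|\mathbf g'\|_k\le C_1\|\mathbf g\|_k,\qquad\|g'_m\|_\infty\le e^{Cm}\max_{l\le m}\|g_l\|_\infty .$$
*The constants do not depend on $\iota$ or $\mathbf g$.*

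*Proof.* Fix $m\ge k$. The images under $\Psi_m$ of the dyadic cubes of side $2^{k-3m}$ partition $V_m$ into *blocks*, up to a null set. By (3), each block contains exactly one entrance of $\iota$. For $g\ge0$ supported on $V_m$, let $\bar g$ spread the integral of $g$ over each block uniformly on that entrance. Then $\|\bar g\|_\infty\le e^{Cm}\|g\|_\infty$.

Let $K_m$ be the killed heat kernel of the quiet step ending at $t_m$. For $z,z'\in V_m$, it vanishes unless both points lie in one cube of depth $m$. In that case, by $(*)$, it is comparable to the Gaussian kernel of variance $r_m^2$. As $z'$ ranges over a block, the Gaussian exponent changes by at most
$$D\,2^{-m}2^{k-3m}/r_m^2\le D\,2^{-m}\gamma_m^{-2}\le C.$$
So $\theta K_mg\le K_m\bar g\le\theta^{-1}K_mg$ on $V_m$, for a constant $\theta\in(0,1)$. The wall of the preceding step contains $\Gamma_m^+$, so surviving paths begin the quiet step in $V_m$. Consequently
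$$0\le R_m(g-\theta\bar g)\le(1-\theta^2)R_mg. \tag{4}$$

Set $f_1=g_1$, and recursively
$$g'_m=\theta\bar f_m\mathbf 1_{m\ge k},\qquad f_{m+1}=g_{m+1}+R_m(f_m-g'_m).$$
By (4), $0\le f_m\le\sum_{l\le m}\|g_l\|_\infty$, which gives the last bound. Also by (4), for $m\ge k$,
$$S_mg'_m\le S_mf_m\le\sum_{l\le m}(1-\theta^2)^{m-\max(l,k)}S_lg_l .$$
This gives the middle bound, with $C_1=\sum_{r\ge0}(1-\theta^2)^r(1+r)^{11}$. It also shows that $S_mf_m\to0$ a.e. The identity
$$\sum_{l<m}S_lg'_l+S_mf_m=\sum_{l\le m}S_lg_l$$
then gives $S\mathbf g'=S\mathbf g$. ∎

### B.4 The Upper Bound

*Proof of Theorem 4.2.* Assume the expectation is finite. Set null products to zero, and rescale the factors so that $a_i,b_i\le\|p\|_\infty^{1/2}$.

**Part 1: the terminal cubes.** Let $C_\iota$ have level $k$ and side $\rho$. Put $\tau=(\epsilon-2t_0)/\rho^2$, so that $C^{-1}4^k\le\tau\le C4^kk^4$. In coordinates $\zeta\in(0,1)^D$ on this cube, define for $l\in\mathbb N^D$
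$$v_l=\prod_d\frac{\sin(\pi l_d\zeta_d)}{l_d},\qquad\delta_l=\prod_d l_d^2\,e^{-\pi^2\tau(l_d^2-1)/2}.$$
Let $\varphi=v_{(1,\dots,1)}$, so that $|v_l|\le\varphi$. Sums over $l$ below omit $(1,\dots,1)$, and we write $|l|=\sum_dl_d$ and $\delta=\sum_l\delta_l$.

The Dirichlet heat kernel of $C_\iota$ over $[t_0,\epsilon-t_0]$ is $\lambda\mathsf k$, where
$$\mathsf k=\varphi\otimes\varphi+\sum_l\delta_l\,v_l\otimes v_l,\qquad\lambda=(2/\rho)^De^{-D\pi^2\tau/2}.$$
Expanding the products verifies
$$\varphi\otimes\varphi=\frac{\mathsf k}{1+\delta}+\sum_{l,\pm}\frac{\delta_l}{2(1+\delta)}\,(\varphi\pm v_l)\otimes(\varphi\mp v_l). \tag{5}$$
Every term on the right is nonnegative.

**Part 2: a forest of labels.** The forest has one root for each $i$. Its level is the least $k_i\ge k_0$ with $4^{k_iD}\ge2i$, where $k_0$ is chosen below. A node of level $k$ has one child of level $k+|l|$ for each pair $(l,\pm)$.

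At most $4^{kD}/2$ roots have level $k$, and $2\sum_l4^{-D|l|}\le\frac12$. So at most $4^{kD}$ nodes have level $k$, and we can assign distinct labels to all nodes.

Each node carries a coefficient $w\le1$ and admissible sequences $\mathbf g,\mathbf h$. Its *value* is the function $w\,S\mathbf g\otimes S\mathbf h$. Its *price* is
$$w\,4^k\big(\|\mathbf g\|_k|\mathbf h|+|\mathbf g|\,\|\mathbf h\|_k\big).$$

For root $i$, take $w=1$, $g_m=a_{i,m}u_m$ and $h_m=b_{i,m}u_m$, where $u_m=R_{m-1}\cdots R_0\mathbf 1$. Every wall up to $t_m$ contains $2^{-m}\mathbb Z$, so a bulk path stays in its initial cube of depth $m$. Hence $S_mg_m=a_{i,m}u$ a.e., and the values of the roots sum to $(u\otimes u)\,p$. Their prices sum to at most
$$C\,\mathbb E\big[I^{1/D}(\log I+M+M')^{11}\big]. \tag{6}$$

Given a node $\iota$, take $\mathbf g',\mathbf h'$ from Lemma B.4 and put
$$\chi_m=\frac{g'_m}{H_{\iota,m}\varphi},\qquad\mathcal Rv=\sum_mS_m(\chi_mH_{\iota,m}v),$$
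with $\chi_m=0$ off the entrances. Define $\tilde\chi_m$ and $\tilde{\mathcal R}$ from $\mathbf h'$ in the same way. Then $\mathcal R\varphi=S\mathbf g$ and $\tilde{\mathcal R}\varphi=S\mathbf h$.

Give the child $(l,\pm)$ the coefficient $w\delta_l/(2+2\delta)$ and the sequences
$$\chi_mH_{\iota,m}(\varphi\pm v_l)\in[0,2g'_m],\qquad\tilde\chi_mH_{\iota,m}(\varphi\mp v_l)\in[0,2h'_m].$$
By (5), the value of $\iota$ equals the sum of its children's values plus its *output*
$$O_\iota=\frac{w}{1+\delta}\,(\mathcal R\otimes\tilde{\mathcal R})\,\mathsf k .$$

The children's total price is at most $4C_1\sum_l\delta_l4^{|l|}(1+|l|)^{11}$ times the parent's price. Since $\tau\ge C^{-1}4^{k_0}$, we can fix $k_0$ so that this factor is at most $\frac12$. The total price of the forest is then at most twice (6).

The price of a node dominates its mass $w|\mathbf g||\mathbf h|$, so the mass of the $n$-th generation tends to zero. Therefore
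$$\sum_\iota O_\iota=(u\otimes u)\,p\quad\text{a.e.} \tag{7}$$
A node of level $k$ has fewer than $k$ ancestors. So Lemma B.4 also gives, for $m\ge k$,
$$\|g'_m\|_\infty,\ \|h'_m\|_\infty\le e^{Cm^2}\|p\|_\infty^{1/2}. \tag{8}$$

**Part 3: the process.** Let $\mathbb W$ be Wiener measure on $[0,\epsilon]$ with Lebesgue initial law. It is invariant under the reversal $\check\omega_t=\omega_{\epsilon-t}$. For each node, set
$$Y_\iota(\omega)=\sum_m\mathbf 1\{\omega_t\in B_t\text{ on }(0,t_m]\}\;\chi_m(\omega_{t_m})\;\mathbf 1\{\omega_t\in\Omega_{\iota,t}\text{ on }(t_m,t_0]\},$$
and define $\tilde Y_\iota$ using $\tilde\chi_m$. With each node's own $w,\delta,\lambda$, put
$$Z=\sum_\iota\frac{w}{(1+\delta)\lambda}\,Y_\iota(\omega)\,\mathbf 1\{\omega_t\in C_\iota\text{ on }[t_0,\epsilon-t_0]\}\,\tilde Y_\iota(\check\omega),$$
$$T=\frac{p_0}{u}(\omega_0)\;Z\;\frac{p_1}{u}(\omega_\epsilon)\;\mathbb W .$$
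By the Markov property and reversibility of $\mathbb W$, the $\iota$-th term of $Z\,\mathbb W$ has endpoint density $O_\iota$. By (7), $T$ is a probability measure with endpoint law $\pi$.

**Part 4: the Markov property.** Fix $t\in(0,t_0]$. The terms of $Z$ with $t_m\ge t$ share the factor $\mathbf 1\{\omega_s\in B_s\text{ on }(0,t]\}$, and otherwise depend only on the future. For each $\iota$, the terms with $t_m<t$ share one factor depending on the future, and otherwise depend only on the past. They vanish unless $\omega_t\in\Omega_{\iota,t}$.

By Lemma B.2(i), the position $\omega_t$ selects at most one of these groups. Given $\omega_t$, the density of $T$ is thus a function of the past times a function of the future. Hence past and future are conditionally independent.

On $[t_0,\epsilon-t_0]$ the same holds because the terminal cubes are disjoint. Later times follow by symmetry.

**Part 5: the energy.** Each path contributes to at most one term $(\iota,m,m')$, where $m'$ indexes the reversed half. On that term, Lemma B.2(ii), (8) and $\log(1/\lambda)\le C4^kk^4$ give
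$$\log Z\le C4^k(m^{11}+m'^{11})+\log\|p\|_\infty .$$
Since $\mathsf k\le(1+\delta)\varphi\otimes\varphi$, the term has $T$-probability at most
$$w\int\frac{S_mg'_m}{u}\,d\mathbb P_0\int\frac{S_{m'}h'_{m'}}{u}\,d\mathbb P_1 .$$
By Lemma B.4, $\mathbb E_T\log Z$ is therefore at most $\log\|p\|_\infty$ plus $C$ times the total price. Finally,
$$\frac{dT}{dW^\epsilon}=\frac{Z\,p_1(\omega_\epsilon)}{u(\omega_0)\,u(\omega_\epsilon)},$$
and by Lemma B.3 the factors other than $Z$ add at most $C$ to the entropy. By Appendix A, $T\in\mathcal D(\mathbb P_0)$, and its energy obeys the stated bound. ∎

### B.5 Proofs of the Remaining Results

*Proof of Corollary 4.3.* Let $N=2^{mD}$. Consider the averaging map
$$\chi\mapsto\sum_{Q,Q'}\chi(Q\times Q')\,\mathbb P_0(\cdot|Q)\otimes\mathbb P_1(\cdot|Q'),$$
where $Q,Q'$ range over cubes of depth $m$. It fixes $\pi$ and maps products to products. Apply it to a mixture representation of $\pi$. The averaged terms with $i>N$ can be regrouped into $N$ products, one for each $Q$. The new representation has at most $2N$ terms, and its $1/D$-th moment is at most
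$$2\sum_i\min(i,N)^{1/D}w_i .$$
For the representation of Theorem 4.1, summation by parts bounds this by $C(1+E)(\log N)^{1+1/D}$. This proves the lower bound.

For the upper bound, start from a nearly optimal representation and apply Theorem 4.2 to the new one. Here $M=M'=m$, $I\le2N$ and $\|p\|_\infty\le CN$. ∎

*Proof of Theorem 4.4.* Constants may now depend on the cost and on $s$.

**Part (a).** Let $\kappa=e^{-c/\epsilon}$ and $h_j=2^{-Lj}$, for an integer $L$ chosen below. Let $\Pi_j$ be piecewise multilinear interpolation in $x$ on the grid of mesh $h_j$. For an $s$-Hölder cost, take $q=s\in(1,2]$. For $|x-y|^q$ with $q<2$, take $s=2$. Powers $q\ge2$ are $2$-Hölder. Put
$$\vartheta_j=h_j^s\,(h_j+|x-y|)^{q-s}.$$
With $C_0\ge1$ independent of $L$,
$$|\Pi_j\kappa-\kappa|\le C_0\vartheta_j,\qquad C_0^{-1}\vartheta_j\le\Pi_j\vartheta_j\le C_0\vartheta_j .$$
For the power cost, the first bound uses $|\kappa-1|\le Ch_j^q$ within distance $Ch_j$ of the diagonal, and $|\nabla^2\kappa|\le C|x-y|^{q-2}$ elsewhere.

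Let $F_0=0$ and $F_j=\Pi_j(\kappa-2C_0^2\vartheta_j)$. Then $C_0\vartheta_j\le\kappa-F_j\le3C_0^3\vartheta_j$ for $j\ge1$. Also $\vartheta_1\le2^{-Lq}$ and $\vartheta_{j+1}\le2^{-Lq}\vartheta_j$. So for large $L$, the $F_j$ increase from $0$ to $\kappa$. In terms of the nodal hat functions $\phi_{j,z}$,
$$F_j-F_{j-1}=\sum_z\phi_{j,z}(x)\,(F_j-F_{j-1})(z,y).$$
Multiply by the factors $A(x)B(y)$ in (1). This writes $\pi_c$ as a sum of layers, the $j$-th consisting of at most $Ch_j^{-D}$ nonnegative products. That layer has mass at most $Ch_j^s$, because $s-q<D$.

Its factors are bounded and $\alpha$-Hölder with norm at most $C/h_j$, where $\alpha=\min(q,1)$. Expand each factor into the successive differences of its infima over dyadic cubes. The mass of layer $j$ with $\max(M,M')>m$ is then at most $Ch_j^{-D-1}2^{-\alpha m}$.

Number the products layer by layer, and split the expectation at $m=C'j$ with $C'$ large. This gives
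$$\mathbb E\big[I^{1/D}(\log I+M+M')^{11}\big]\le C\sum_jj^{11}h_j^{s-1}<\infty,$$
so Theorem 4.2 applies.

Let $Q_v$ be the diffusion obtained for uniform marginals. For any $\mathbb P_0,\mathbb P_1$, formula (1) shows that $d\pi_c/d\pi^{Q_v}$ is a bounded function of $x$ times a bounded function of $y$. Reweighting $Q_v$ by this density gives the SB with prior $Q_v$. It is Markov, has finite energy, and has endpoint law $\pi_c$.

**Part (b).** The density $p$ in (1) is $s$-Hölder. Let $F_j$ be its infimum over products of cubes of depth $j$, and let $\bar p$ be its average over products of cubes of depth $n$. The plan with density $\bar p$ has the correct marginals. It is within $\eta$ of $\pi_c$ for some $n$ with $2^{-ns}\asymp\eta$. In the decomposition
$$\bar p=F_1+\sum_{j=2}^n(F_j-F_{j-1})+(\bar p-F_n),$$
a term of depth $j$ lies between $0$ and $C2^{-js}$, and is a sum of $2^{jD}$ nonnegative products. Theorem 4.2 gives $\mathcal E_\eta(\pi_c)\le C\sum_{j\le n}j^{11}2^{j(1-s)}$, which is the claimed bound.

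**Part (c).** We use a standard packing argument. Fix a smooth $\psi\not\equiv0$ supported in $(0,1)^D$, with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_1,\dots,\psi_n$ be its copies on the $n=L^D$ cubes of side $1/L$. For a sign matrix $R$, put $\Phi_R=\sum_{a,b}R_{ab}\,\psi_a\otimes\psi_b$.

The map $\chi\mapsto(\int\psi_a\otimes\psi_b\,d\chi)_{a,b}$ is bounded from total variation to entrywise $\ell^1$, uniformly in $n$. It sends $\Phi_R$ to a fixed multiple of $R/n^2$. There are $e^{n^2/C}$ sign matrices that differ pairwise in at least $n^2/4$ entries. So for any fixed $p'$ and $\theta\in(0,\frac12)$, the images of $p'+\theta\Phi_R$ contain that many $\theta/C$-separated points.

A sum of $N$ product measures of total mass at most one is sent to $\sum_{i\le N}\xi_i\zeta_i^\top$, with $\sum_i|\xi_i|_1\le1$ and $\max_i|\zeta_i|_1\le1$. By volume comparison in these two balls, such matrices have a net of size $(C/\theta)^{2nN}$ at one eighth of the separation distance. Take $N=\lfloor n/(C'\log(1/\theta))\rfloor$ with $C'$ large. Then for some $R$, the function $p'+\theta\Phi_R$ is at distance at least $\theta/C$ from every such sum.

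Apply this successively for $j\ge2$, with $L_j=2^{2^j}$ and $\theta_j=2^{-j}L_j^{-s}$, to build
$$p=1+\sum_{j\ge2}\theta_j\Phi_{R_j}.$$
This function is $s$-Hölder, takes values in $[\frac12,\frac32]$ and has uniform marginals. By (1), it is the density of $\pi_c$ for the $s$-Hölder cost $c=-\epsilon\log p$.

We have $\sum_{i>j}\theta_i=o(\theta_j)$. So for large $j$, there is $\eta_j\asymp\theta_j$ such that $\pi_c$ is at distance at least $2\eta_j$ from every such sum of $N_j\asymp L_j^D/\log L_j$ products. Theorem 4.1 now gives
$$1+\mathcal E_{\eta_j}(\pi_c)\ge C^{-1}\theta_j\Big(\frac{N_j}{\log N_j}\Big)^{1/D}\ge\frac{L_j^{1-s}}{C\log^2L_j}.$$
The right side tends to infinity, so $\mathcal E(\pi_c)=\infty$. Since $\eta_j=L_j^{-s+o(1)}$, the upper limit in (c) is at least $1/s-1$. Part (b) gives the reverse inequality. ∎
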